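\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\bar{d}}

\begin{document}
\title{Tight Guarantees for Maximizing Submodular Functions under Partition Matroid Constraints by Multi-objective Evolutionary Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-objective evolutionary algorithm GSEMO is a standard black-box method for submodular maximization. For general submodular functions under a partition matroid with $k$ blocks, its known guarantee, due to Do and Neumann, is at most a $1/k$ fraction of the optimum. We show that this loss is unnecessary. Without any modification, GSEMO reaches ratio $\frac{1}{2(1+\eta)}-\delta$ in polynomial expected time under every matroid, where $\eta$ is the normalized monotonicity approximation term. We complement this with $n^{\Omega(n)}$ lower bounds on the expected run time, which show that the ratio is the best possible for GSEMO at every $\eta\geq0$. We also determine the exact ratio under a single cardinality constraint. Finally, we give a lifted fitness function with which GSEMO, followed by rounding, reaches $1-1/e-\delta$ for monotone and $1/e-\delta$ for all non-negative submodular functions.
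\end{abstract}

\section{Introduction}
One aim of runtime analysis is to determine what a general-purpose evolutionary algorithm can guarantee on a whole class of problems. Submodular maximization is a natural class for this purpose, as it contains coverage, cut and influence problems. Under a single cardinality constraint, the analysis of GSEMO usually follows a greedy sequence of solutions through the population.

With several constraints, this argument stops as soon as one of them can become tight. The resulting guarantee deteriorates with the number of constraints, and it has been unclear whether the algorithm or the analysis is responsible. In this paper, we follow the population beyond that point and determine how far it is guaranteed to get.

\subsection{Related work}
Friedrich and Neumann \cite{FN} proved that GSEMO achieves ratio $1-1/e$ for monotone submodular functions under a cardinality constraint, and nearly $1/3$ for symmetric ones under a matroid constraint. Qian et al.\ \cite{Q19} treated approximately monotone functions under a cardinality constraint. The work closest to ours is by Do and Neumann \cite{DN}. For a partition matroid with $k$ blocks, whose thresholds have sum $d$ and minimum $\bd$, they showed that GSEMO finds in expected time $\mathcal{O}(d^2n/k)$ a solution with
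\begin{equation}\label{old}
f(X)\geq\left(1-e^{-\bd/d}\right)\left[f(OPT)-(\bd-1)\epsilon_{d+\bd}\right].
\end{equation}
Here $\epsilon_j$ bounds the loss caused by adding one element (Definition~\ref{def}). The leading factor is at most $1/k$, and it reappears in their analysis of dynamic thresholds \cite{DN21}. For monotone functions plus a diversity term, Qian, Liu and Zhou \cite{QLZ} obtained ratio $1/2-\delta$ under a matroid of rank $d$. Their GSEMO maximizes the solution size instead of minimizing it, and their time bound is $\mathcal{O}(dn^4+d^2n^2\log d/\delta)$. For general non-monotone functions, we know of no improvement on \eqref{old} for GSEMO.

More is known for problem-specific algorithms. For monotone functions under a matroid, local search gives $1/2$ \cite{FNW}. The optimal ratio $1-1/e$ \cite{NW} is attained by continuous greedy \cite{CCPV} and by non-oblivious local search \cite{FW,BF}. For non-monotone functions, the ratio $1/e$ \cite{FNS} was raised to $0.401$ \cite{BF401}. Recent preprints on the continuous relaxation report $2\sqrt3-3$ \cite{AD} and the optimal threshold \cite{Thr}, and $8/17$ is an upper bound \cite{FK}. We do not improve these ratios. Like \eqref{old}, our results concern what evolutionary search guarantees.

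\subsection{Our contribution}
Let $\eta=d\epsilon_{2d}/f(OPT)$, and define
\[
\rho(\eta)=\frac{1}{2(1+\eta)},\qquad
\rho_1(\eta)=\begin{cases}1-(1+\eta)/e,&\eta\leq1/(e-1),\\ 1-\eta\ln(1+1/\eta),&\text{otherwise.}\end{cases}
\]
Firstly, we prove a guarantee for each solution size in GSEMO's population (Theorem~\ref{front}). At size $\bd$ it implies \eqref{old} within the same run time. The larger sizes give ratio $\rho(\eta)-\delta$ for every $k$, and even for every matroid. For $k=1$ we obtain $\rho_1(\eta)$ (Theorem~\ref{main}). For example, at $\eta=1$ the guarantee rises from at most $1/k$ to $1/4-\delta$, and for $k=1$ from $\mathcal{O}(1/d)$ to $1-\ln2$.

Secondly, we show that both curves are tight for every $\eta$ (Theorem~\ref{lower}). For each fixed $k\geq2$, the ratio $\rho(\eta)$ is within $1/k$ of the best that GSEMO guarantees in polynomial expected time. For monotone functions the answer is exactly $1/2$ as soon as $k\geq2$, and the failure can occur with probability $1-o(1)$ (Theorem~\ref{whp}).

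Thirdly, we show that these limits can be overcome without changing selection or mutation. With a lifted representation and fitness, GSEMO followed by rounding comes arbitrarily close to $1-1/e$ for monotone functions, and to $1/e$ however large $\eta$ is (Theorem~\ref{lifted}).

Several ingredients have precedents. The drift argument extends the one in \cite{DN} by the exchange argument of \cite{FNW}. The two branches of $\rho_1$ have the form of known guarantees for a monotone function minus a modular cost \cite{SVW,Jin}. Qian \cite{Q21} obtained the first of these for GSEMO with a distorted fitness that needs the cost as input. Our hard instances resemble the triangular instance of \cite{KVV}. The lifted fitness takes its labels and weights from Buchbinder and Feldman \cite{BF}, and its rounding follows an idea of \cite{BFext}. It is a discrete counterpart of the continuous potential of Lu et al.\ \cite{Lu}, and its deletion moves are related to those of Kulik et al.\ \cite{Kulik}.

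Section~\ref{sec2} fixes the notation and describes the algorithms. Sections~\ref{sec3} and~\ref{sec4} contain the guarantees and the lower bounds for GSEMO, and Section~\ref{sec5} analyzes the lifted fitness. We close with open questions.

\section{Preliminaries}\label{sec2}
This section introduces the problem, the known facts that we use, and the two algorithms.

\subsection{Problem definition}
Let $V$ have $n\geq2$ elements, partitioned into blocks $B_1,\dots,B_k$ with integer thresholds $1\leq d_b\leq|B_b|$. A set $X$ is feasible if $|X\cap B_b|\leq d_b$ for all $b$. We put $d=\sum_bd_b$ and $\bd=\min_bd_b$. Our guarantees also cover any other matroid of rank $d\geq1$, for which feasible means independent and we put $\bd=1$.

We write $X+v$ and $X-v$ for adding and removing an element, $f(v|X)=f(X+v)-f(X)$, and $z^+=\max\{z,0\}$. The objective $f:2^V\to\mathbb{R}_{\geq0}$ is submodular, that is, $f(v|X)\geq f(v|Y)$ whenever $X\subseteq Y$ and $v\notin Y$. Let $OPT$ be an optimal feasible set, and assume $f^*=f(OPT)>0$. Submodularity implies
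\begin{align}
\textstyle\sum_{v\in Y}f(v|X)&\geq f(X\cup Y)-f(X),\label{add}\\
\textstyle\sum_{u\in T}f(u|X-u)&\leq f(X)-f(X\setminus T)&&(T\subseteq X),\label{del}\\
f(X-u+v)-f(X)&\geq f(v|X)-f(u|X-u)&&(u\in X,\ v\neq u).\label{swap}
\end{align}

\begin{definition}[\cite{DN}]\label{def}
For $j\geq1$, the monotonicity approximation term of $f$ is
\[\epsilon_j=\max_{|X|<j,\ v\in V}\{f(X-v)-f(X)\}.\]
\end{definition}
We normalize it as $\eta=d\epsilon_{2d}/f^*$ and $\hat\eta=d\epsilon_{n+1}/f^*$. Thus $0\leq\eta\leq\hat\eta$, and $\hat\eta=0$ exactly when $f$ is monotone. Adding the elements of $X$ to $OPT$ one at a time gives
\begin{equation}\label{mono}
f(OPT\cup X)\geq f^*-|X|\,\epsilon_{d+|X|+1}.
\end{equation}

\begin{lemma}\label{exchange}
For every feasible $X$, there is an injection $\pi$ from a subset of $OPT$, the matched elements, into $X$ with the following properties. Every $v\in OPT\cap X$ is matched to itself. The set $X-\pi(v)+v$ is feasible for matched $v$, and $X+v$ is feasible for unmatched $v\in OPT$. At most $d-|X|$ elements of $OPT$ are unmatched.
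\end{lemma}
\begin{proof}
Extend $OPT$ and $X$ to bases $O'$ and $X'$. By Brualdi's theorem \cite{Bru}, there is a bijection $\pi:O'\to X'$ that fixes $O'\cap X'$ and makes every $X'-\pi(v)+v$ a base. Call $v\in OPT$ matched if $\pi(v)\in X$.
\end{proof}

The next lemma collects three published results, needed only in Section~\ref{sec5}. For $y\in[0,1]^V$, let $F(y)$ be the expected value of $f$ on a set that contains each $v$ independently with probability $y_v$.
\begin{lemma}\label{known}
Let $h$ be non-negative and submodular.
\begin{enumerate}
\item[(i)] \cite{BFNS} If a random set $R$ contains each element with probability at most $p$, not necessarily independently, then $\E h(R)\geq(1-p)h(\emptyset)$.
\item[(ii)] \cite{FMV} If $R\subseteq T$ contains each element of $T$ independently with probability $p$, then $\E h(R)\geq(1-p)h(\emptyset)+p\,h(T)$.
\item[(iii)] \cite{CCPV,Von} Given $y$ in the matroid polytope, randomized pipage rounding returns in polynomial time, without evaluating $f$, a feasible $X$ with $\E f(X)\geq F(y)$.
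\end{enumerate}
\end{lemma}

Run time is the number of evaluations of $f$. We use the Additive Drift Theorem \cite{Drift} in the following form: if a process with values in $[0,M]$ has conditional expected increase at least $c$ in every step before a stopping time $T$, then $\E T\leq M/c$.

\subsection{Algorithm descriptions}
We study GSEMO exactly as formulated in \cite{DN}. It maximizes $f_1$ and $f_2$, where $f_1(X)=f(X)$ for feasible $X$, $f_1(X)=-\infty$ otherwise, and $f_2(X)=-|X|$. A set dominates another if it is at least as good in both objectives, and does so strictly if it is also better in one. The population starts as $P_0=\{\emptyset\}$. An iteration picks a uniformly random member and flips each of its $n$ bits independently with probability $1/n$. Unless a member strictly dominates the offspring, the offspring is inserted and the members it dominates are removed.

The population $P_t$ after $t$ iterations contains $\emptyset$, and consists of feasible sets of distinct sizes. Hence $|P_t|\leq d+1$. A given set at Hamming distance $r\in\{1,2\}$ from a member is therefore generated with probability at least $1/(en^r(d+1))$. We put
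\[g_t(i)=\max\{f(X):X\in P_t,\ |X|\leq i\}.\]
This is non-decreasing in both $t$ and $i$, and $g_t(|Y|)\geq f(Y)$ holds once a feasible $Y$ has been generated.

Our second algorithm, \emph{lifted GSEMO}, has an integer parameter $\ell\geq4$. Let $\mu=\ell^3$. A search point is a set $Z\subseteq V\times[\mu]\times[\ell]$, encoded by $n'=n\ell^4$ bits. It describes \emph{segments} $Z_{c,a}=\{v:(v,c,a)\in Z\}$ and \emph{chromosomes} $Z_c=\bigcup_aZ_{c,a}$. We call $Z$ feasible if, for every $c$, the segments $Z_{c,1},\dots,Z_{c,\ell}$ are disjoint and $Z_c$ is feasible.

For $0\leq s\leq\mu$, select uniformly at random $s$ pairs $(c,a)$ with distinct values of $c$, and let $R_s(Z)$ be the union of the corresponding segments. With $\theta=1+1/\ell$, define
\[E_s(Z)=\E f(R_s(Z)),\qquad\Phi(Z)=\sum_{s=1}^{\ell}\frac{\theta^{s-1}}{s}E_s(Z).\]
Both $\Phi(Z)$ and $E_\ell(Z)$ can be computed exactly with $\ell^{\mathcal{O}(\ell)}$ evaluations of $f$. Lifted GSEMO is GSEMO on these $n'$ bits with $\Phi$ in place of $f$. It also records the feasible $Z$ with the largest $E_\ell(Z)$ seen so far. After each iteration, it applies pipage rounding to the vector
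\[y(Z)_v=1-(1-1/\mu)^{|\{c\,:\,v\in Z_c\}|}\]
of the recorded point, and it keeps the best set obtained. This vector lies in the matroid polytope, since it is at most the average of the chromosomes' indicator vectors.

\section{Approximation guarantees}\label{sec3}
Once a block is full, the best element to add may be unavailable. We show that the missing progress then appears as a gain from exchanges.

For feasible $X$, let $\Delta(X)$ be the maximum and $U(X)$ the sum of $f(v|X)^+$ over all $v\notin X$ with $X+v$ feasible. Both are $0$ if there is no such $v$. Let $W(X)$ be the sum of
\[w(u,v)=[f(X-u+v)-f(X)]^+\]
over all $u\in X$ and $v\notin X$ with $X-u+v$ feasible. For $i\geq|X|$, put
\[S_i(X)=\begin{cases}W(X)/\bd,&|X|=i,\\ W(X)/\bd+U(X),&|X|<i.\end{cases}\]
All moves counted in $S_i(X)$ lead to sets of size at most $i$.

\begin{lemma}\label{progress}
If $X$ is feasible and $|X|\leq i\leq d$, then
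\[(d-i)\Delta(X)+S_i(X)\geq f(OPT\cup X)-2f(X).\]
If $i<\bd$, then also $d\,\Delta(X)\geq f(OPT\cup X)-f(X)$.
\end{lemma}
\begin{proof}
If $i<\bd$, every element of $OPT$ can be added to $X$, so the second claim follows from \eqref{add}. For the first, let $\lambda(u)=f(u|X-u)^+$. Applying \eqref{del} to $T=\{u\in X:\lambda(u)>0\}$ gives $\sum_{u\in X}\lambda(u)\leq f(X)$. By \eqref{add}, it therefore suffices to prove
\begin{equation}\label{charge}
\sum_{v\in OPT\setminus X}f(v|X)\leq\frac{W(X)}{\bd}+\sum_{u\in X}\lambda(u)+\min\{U(X),(d-|X|)\Delta(X)\}.
\end{equation}

Consider a partition matroid and $v\in(OPT\setminus X)\cap B_b$. Exchanging $v$ for any $u\in X\cap B_b$ is feasible, and \eqref{swap} gives $f(v|X)\leq w(u,v)+\lambda(u)$. Hence
\[f(v|X)\leq\frac1{d_b}\sum_{u\in X\cap B_b}[w(u,v)+\lambda(u)]+\left(1-\frac{|X\cap B_b|}{d_b}\right)f(v|X)^+.\]
The last term vanishes unless $X+v$ is feasible. Block $B_b$ contains at most $d_b$ such elements $v$, so summing over $v$ yields \eqref{charge}.

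For a general matroid, take $\pi$ from Lemma~\ref{exchange}. A matched $v\notin X$ satisfies $f(v|X)\leq w(\pi(v),v)+\lambda(\pi(v))$. The unmatched elements are feasible additions, and there are at most $d-|X|$ of them. This gives \eqref{charge} with $\bd=1$.
\end{proof}

The two inequalities suggest the sequence defined by $\varphi_0=0$ and
\begin{equation}\label{phi}
\varphi_{i+1}=\varphi_i+\begin{cases}(1-\varphi_i)/d,&i<\bd,\\ (1-2\varphi_i)/(d-i),&\bd\leq i\leq d-2.\end{cases}
\end{equation}
In particular, $\varphi_j=1-(1-1/d)^j$ for $j\leq\bd$.

\begin{theorem}\label{front}
Let $1\leq j\leq\max\{\bd,d-1\}$, $\epsilon\geq\epsilon_{d+j}$ and $\delta>0$. Within an expected number of at most $e(d+1)\left(jn+\frac{n^2}{2\delta\bd}\right)$ iterations, GSEMO generates a feasible $X$ with $|X|\leq j$ and
\[f(X)\geq\varphi_j(f^*+d\epsilon)-j\epsilon-\delta f^*.\]
For $j\leq\bd$, this holds with $\delta=0$ and at most $e(d+1)jn$ expected iterations.
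\end{theorem}
\begin{proof}
Let $a_i=\varphi_i(f^*+d\epsilon)-i\epsilon$. Then $a_0=0$, and \eqref{phi} becomes
\[a_{i+1}=\begin{cases}\left(1-\frac1d\right)a_i+\frac{f^*-i\epsilon}{d},&i<\bd,\\[3pt] \left(1-\frac2{d-i}\right)a_i+\frac{f^*-i\epsilon}{d-i},&\bd\leq i\leq d-2.\end{cases}\]
Define $J_t=\max\{i\leq j:g_t(i)\geq a_i-\delta f^*\}$, which exists because $f(\emptyset)\geq0$, and
\[\Psi_t=e(d+1)\left(nJ_t+\frac{n^2}{2\delta\bd}\cdot\frac{g_t(J_t)}{f^*}\right).\]
Neither $J_t$ nor $g_t(J_t)$ ever decreases, and $\Psi_t$ lies between $0$ and the claimed time bound. It remains to show that $\Psi_t$ has drift at least $1$ while $J_t=i<j$. Let $X\in P_t$ attain $g_t(i)$. By \eqref{mono}, $f(OPT\cup X)\geq f^*-i\epsilon$.

Suppose first that $i\geq\bd$ and $S_i(X)>2\delta f^*$. The moves counted in $S_i(X)$ produce distinct offspring, each of which raises $g_t(i)$ by its gain. Since $\bd\leq n$,
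\[\E[g_{t+1}(i)-g_t(i)\mid P_t]\geq\frac{\bd\,S_i(X)}{en^2(d+1)}\geq\frac{2\delta\bd f^*}{en^2(d+1)}.\]
So the second term of $\Psi_t$ has drift at least $1$.

In the remaining cases, we claim that
\begin{equation}\label{next}
f(X)+\Delta(X)\geq a_{i+1}-\delta f^*.
\end{equation}
If $i<\bd$, Lemma~\ref{progress} bounds the left side from below by $(1-\frac1d)f(X)+\frac{f^*-i\epsilon}{d}$, and \eqref{next} follows from $f(X)\geq a_i-\delta f^*$. Otherwise $d-i\geq2$ and $S_i(X)\leq2\delta f^*$, so Lemma~\ref{progress} gives
\[f(X)+\Delta(X)\geq\left(1-\frac2{d-i}\right)(a_i-\delta f^*)+\frac{f^*-i\epsilon-2\delta f^*}{d-i}=a_{i+1}-\delta f^*.\]
By \eqref{next} and the maximality of $J_t$, we have $\Delta(X)>0$. The best feasible addition to $X$ is generated with probability at least $1/(en(d+1))$, and it increases $J_t$. So the first term of $\Psi_t$ has drift at least $1$.

The Additive Drift Theorem gives the first claim. If $j\leq\bd$, only the case $i<\bd$ occurs, so we may set $\delta=0$ and omit the second term of $\Psi_t$.
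\end{proof}

For $j=\bd$, we have $j-d\varphi_j=\sum_{i<j}\varphi_i\leq(j-1)\varphi_j$. The guaranteed value is thus at least $\varphi_j[f^*-(j-1)\epsilon]$, which implies \eqref{old}. A larger size permits more gain but also more loss from non-monotonicity. GSEMO does not depend on $j$, so we may choose the best size in the analysis.

\begin{theorem}\label{main}
For a non-negative submodular function under partition matroid constraints, or any matroid constraint, and any $\delta>0$, GSEMO generates in expected run time $\mathcal{O}\big(d^2n+dn^2/(\delta\bd)\big)$ a feasible $X$ with
\[f(X)\geq\left(\frac1{2(1+\eta)}-\delta\right)f(OPT).\]
Under a single cardinality constraint, it generates in expected run time $\mathcal{O}(d^2n)$ a feasible $X$ with $f(X)\geq\rho_1(\eta)f(OPT)$.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{front} with $\epsilon=\epsilon_{2d}$. Up to $\delta$, size $j$ gives the ratio $(1+\eta)\varphi_j-\eta j/d$. For $d=1$, the choice $j=1$ gives ratio $1$, so assume $d\geq2$. Let
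\[\psi_j=\frac jd-\frac{j(j-1)}{2d(d-1)},\qquad b_j=(1+\eta)\psi_j-\frac{\eta j}{d}.\]
For $j\leq\bd$, we have $\varphi_j\geq\frac jd-\frac{j(j-1)}{2d^2}\geq\psi_j$. Moreover,
\[\psi_{i+1}-\psi_i=\frac{d-i-1}{d(d-1)}=\frac{1-2\psi_i}{d-i},\]
and the map $z\mapsto z+(1-2z)/(d-i)$ is non-decreasing for $i\leq d-2$. By induction, $\varphi_j\geq\psi_j$ for all $j\leq d-1$. Also $b_d\leq b_{d-1}$, since $\psi_d=\psi_{d-1}=1/2$. If $K$ is binomial with parameters $d$ and $\tau=1/(1+\eta)$, then
\[\max_{j\leq d-1}b_j\geq\E b_K=\tau-\frac{(1+\eta)\tau^2}{2}=\frac1{2(1+\eta)}.\]
As $b_0=0$, the maximum is attained at some $j\geq1$, which proves the first claim.

Under a cardinality constraint, $\bd=d$ and every $j\leq d$ is available with $\delta=0$. For any $\tau\in[0,1]$, a binomial $K$ as above satisfies $\E\varphi_K=1-(1-\tau/d)^d\geq1-e^{-\tau}$. Some size therefore gives a ratio of at least
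\begin{equation}\label{rho1}
\max_{0\leq\tau\leq1}\left[(1+\eta)(1-e^{-\tau})-\eta\tau\right]=\rho_1(\eta).
\end{equation}
The maximizer is $\tau=\min\{1,\ln(1+1/\eta)\}$, read as $1$ when $\eta=0$.
\end{proof}

Both $\rho$ and $\rho_1$ are positive for every $\eta$, and GSEMO needs no knowledge of $\eta$ or $\delta$. For monotone functions under a general matroid, we get ratio $1/2-\delta$ in expected time $\mathcal{O}(dn^2/\delta)$, which is also smaller than the time bound obtained by specializing \cite{QLZ}.

\section{Lower bounds}\label{sec4}
We now show that Theorem~\ref{main} is tight. A poor local optimum is not enough for this. The entire population must be stable against large mutations, and it must be reachable from the empty set.

Our ground sets consist of two disjoint feasible sets: an attractive set $A$ of size $m$, and a better set $H$. Let $\nu_i$ be the largest value of an $i$-element subset of $A$. We call $X\subseteq A$ \emph{leading} if $f(X)=\nu_{|X|}$.

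\begin{lemma}\label{trap}
Let $q$ divide $m$, let $(r+1)!\geq m$, and assume the following.
\begin{enumerate}
\item[(a)] We have $\nu_0<\dots<\nu_m$, and every leading set of size $i<m$ has at least $N_i=q-(i\bmod q)$ leading supersets of size $i+1$.
\item[(b)] Every feasible $Y$ with $1\leq|Y\cap H|\leq r$ is strictly dominated by the leading sets of size $\min\{|Y|,m\}$.
\end{enumerate}
Then the expected time until GSEMO generates a feasible set of value above $\nu_m$ is at least $\left(\frac{q}{e^3n}\right)^m(r+1)!$. This is $n^{\Omega(n)}$ if $q,r=\Omega(n)$.
\end{lemma}
\begin{proof}
Say that the population is in stage $i$ if it consists of one leading set of each size $0,\dots,i$. It starts in stage $0$. In stage $i$, consider an iteration that flips at most $r$ bits and, if $i<m$, produces an offspring of size at most $i$. The offspring is rejected if it is infeasible, if it meets $H$ (by (b)), or if it is a non-leading subset of $A$. Otherwise, by (a), it only replaces the member of its own size. So the stage is preserved. We call all other iterations \emph{decisive}.

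At least $s$ bits flip with probability at most $\binom ns n^{-s}\leq1/s!$. In stage $i<m$, an iteration is thus decisive with probability at most
\[\frac1{i+1}\sum_{s=1}^{i+1}\frac1{s!}+\frac1{(r+1)!}\leq\frac e{i+1}.\]
With probability at least $N_i/(en(i+1))$, the iteration extends the largest member to a leading set by one flip, and stage $i+1$ begins. The first decisive iteration of stage $i$ therefore starts stage $i+1$ with probability at least $N_i/(e^2n)$. Since $\prod_{i<m}N_i=(q!)^{m/q}\geq(q/e)^m$, the run passes through all stages with probability at least $(q/(e^3n))^m$.

In stage $m$, the expected wait for a decisive iteration is at least $(r+1)!$. No feasible set of value above $\nu_m$ is generated before that iteration.
\end{proof}

\begin{theorem}\label{lower}
Fix $\eta_0\geq0$, $\delta\in(0,1)$ and $k\geq1$. Let $\sigma=\rho_1(\eta_0)$ if $k=1$, and otherwise let
\[\sigma=\frac{1}{2k}\left(\left\lceil\frac{k-1}{1+\eta_0}\right\rceil+1\right)\leq\min\left\{\frac12,\ \rho(\eta_0)+\frac1k\right\}.\]
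There are arbitrarily large non-negative submodular instances with $k$ blocks, equal thresholds and $\eta\leq\hat\eta\leq\eta_0$, on which GSEMO needs expected time $n^{\Omega(n)}$ to reach ratio $\sigma+\delta$.
\end{theorem}
\begin{proof}
Let $\kappa=\delta/2$. In both constructions, $f(H)=d$ and all marginal gains are at least $-\eta_0$, which implies $\hat\eta\leq\eta_0$. We show that $\nu_m<(\sigma+\delta)d$ and verify the conditions of Lemma~\ref{trap} with $q,r=\Omega(n)$.

\emph{The case $k\geq2$.} Let $L=\lceil(k-1)/(1+\eta_0)\rceil$, so $1\leq L\leq k-1$. For a large integer $q$, take disjoint sets $A_1,\dots,A_L,H_1,\dots,H_k$ of size $q$, and put $A_s=\emptyset$ for $s>L$. Let $A=\bigcup_sA_s$ and $H=\bigcup_sH_s$. Block $B_s=A_s\cup H_s$ has threshold $q$, so $d=kq$ and $m=Lq$. For a set $Y$, write
\[x_s=|Y\cap A_s|/q,\qquad y_s=|Y\cap H_s|/q,\qquad x_{<s}=\textstyle\sum_{s'<s}x_{s'}.\]
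With $u_s=1-(s-1)/L$, define
\[\frac{f(Y)}q=\sum_{s=1}^L(u_s+\kappa)x_s+\sum_{s=1}^ky_s\left(1-\frac{x_{<s}}L\right).\]
This is non-negative because $x_{<s}\leq L$. It is submodular because it is a linear function of the bits minus non-negative multiples of products of two distinct bits. Clearly $f(H)=d$. Elements of $H$ have non-negative marginal gains, and those of $A_s$ have marginal gains of at least
\[u_s-\frac{k-s}L=1-\frac{k-1}L\geq-\eta_0.\]

The leading sets fill $A_1,A_2,\dots$ in this order, which gives (a). Define the step function $u(z)=u_s$ for $z\in[s-1,s)$ and $s\leq L$, and $u(z)=0$ for $z\geq L$. It is non-increasing and satisfies $u(z)\geq(1-z/L)^+$. We have
\[\frac{\nu_i}q=\frac{\kappa i}q+\int_0^{i/q}u(z)\,dz,\qquad\nu_m=q\left(\frac{L+1}2+\kappa L\right)\leq(\sigma+\kappa)d.\]

To prove (b), take $r=\lfloor\kappa q/3\rfloor$ and a feasible $Y$ with $1\leq|Y\cap H|\leq r$. Put $x=\sum_sx_s$, $y=\sum_sy_s$ and $b=\min\{y,L-x\}$, so that $q(x+b)=\min\{|Y|,m\}$. Divide $[0,x+y)$ into consecutive half-open intervals of lengths $y_1,x_1,y_2,x_2,\dots$. By feasibility, the interval of $x_s$ ends no later than $s$, so $u\geq u_s$ on it. The interval of $y_s$ ends no later than $x_{<s}+y$, so on it
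\[1-\frac{x_{<s}}L-u(z)\leq\frac{\min\{y,L-x_{<s}\}}L.\]
As $u$ vanishes on $[x+b,x+y)$, we obtain
\[\frac{f(Y)}q\leq\kappa x+\int_0^{x+b}u(z)\,dz+D,\qquad D=\frac1L\sum_{s=1}^ky_s\min\{y,L-x_{<s}\}.\]
We claim that $D\leq2by$. This is clear if $b=y$. If $b=L-x$, feasibility gives $\sum_{s\leq L}y_s\leq b$, so the terms with $s\leq L$ contribute at most $by$. For $s>L$ we have $L-x_{<s}=b$, so these terms also contribute at most $by$. Consequently,
\[\nu_{q(x+b)}-f(Y)\geq qb(\kappa-2y).\]
Since $y\leq\kappa/3$, this is positive when $b>0$. When $b=0$, the leading set is at least as good as $Y$ and strictly smaller. This proves (b).

\emph{The case $k=1$.} Let $\tau$ be the maximizer in \eqref{rho1} for $\eta_0$. If $\tau<1$, we decrease $\eta_0$ slightly so that $\tau$ becomes rational while $\rho_1(\eta_0)$ stays below $\sigma+\delta/4$. Take a large $d$ for which $m=\tau d$ is an integer, and let $|A|=m$ and $|H|=d$. The constraint is $|Y|\leq d$.

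Let $c(z)=(1+\eta_0)e^{-z}-\eta_0$. This function is non-negative on $[0,\tau]$, and $c(\tau)=0$ if $\tau<1$. With $x=|Y\cap A|/d$ and $y=|Y\cap H|/d$, define $f(Y)=d\,G(x,y)$, where
\[G(x,y)=\kappa x+\int_0^xc(z)\,dz+y\,c(x).\]
On $[0,\tau]\times[0,1]$ we have $G\geq0$ and
\[G_{xx}=-(1+\eta_0)e^{-x}(1-y)\leq0,\qquad G_{xy}=c'(x)\leq0,\qquad G_{yy}=0,\]
so $f$ is non-negative and submodular. Also $G_y\geq0$, $G_x\geq c(x)+c'(x)=-\eta_0$ and $f(H)=d$. All subsets of $A$ are leading and their values strictly increase with size, so (a) holds with $q=m$. Furthermore, $\nu_m=(\kappa\tau+\rho_1(\eta_0))d<(\sigma+\delta)d$.

For (b), take $r=\lfloor\kappa d/(2+2\eta_0)\rfloor$ and a feasible $Y$ with $1\leq|Y\cap H|\leq r$. Let $b=\min\{y,\tau-x\}$. Then
\[G(x+b,0)-G(x,y)=\kappa b-\int_x^{x+b}[c(x)-c(z)]\,dz-(y-b)c(x).\]
Since $|c'|\leq1+\eta_0$, the integral is at most $(1+\eta_0)b^2$. If $b<y$, then $\tau<x+y\leq1$, so $c(\tau)=0$ and $c(x)\leq(1+\eta_0)b$. In all cases the difference is at least $b[\kappa-(1+\eta_0)y]\geq\kappa b/2$, and (b) follows as before.
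\end{proof}

By Theorems~\ref{main} and~\ref{lower}, the supremum of the ratios that GSEMO guarantees in polynomial expected time on instances with $\eta\leq\eta_0$ is exactly $\rho(\eta_0)$ for partition matroids, and exactly $\rho_1(\eta_0)$ for cardinality constraints. Both tend to zero as $\eta_0$ grows, so some dependence on non-monotonicity is unavoidable.

Theorem~\ref{lower} concerns expected time, the measure used in \eqref{old}, and its proof relies on an unlikely event. For monotone functions, the failure can also be made typical.

\begin{theorem}\label{whp}
For every $\delta\in(0,1)$, there are arbitrarily large monotone submodular instances with two blocks on which, with probability $1-\mathcal{O}(n^{-1/4})$, GSEMO stays below ratio $1/2+\delta$ for $2^{\Omega(n^{1/4})}$ iterations.
\end{theorem}
\begin{proof}
Take the instance above with $k=2$ and $L=1$, and enlarge $A$ until $n=q^4$. Let $x=\min\{1,|Y\cap A|/q\}$ and $f(Y)/q=(1+\kappa)x+y_1+y_2(1-x)$. This function is monotone and submodular, and its formula on feasible sets is unchanged. Hence a population consisting of subsets of $A$ of all sizes $0,\dots,q$ keeps this form until more than $r=\lfloor\kappa q/3\rfloor$ bits flip at once. Its best value is $(1+\kappa)q$, whereas $f(H)=2q$.

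Until a bit of $H$ is flipped, no size is lost from the population. In each such iteration, the smallest missing size is added with probability at least $\frac{n-3q}{en(q+1)}=\Omega(1/q)$, and a bit of $H$ is flipped with probability at most $2q/n$. So all $q$ missing sizes appear first with probability $1-\mathcal{O}(q^3/n)=1-\mathcal{O}(1/q)$. The next $\lfloor(r+1)!/q\rfloor$ iterations contain one with more than $r$ flips with probability at most $1/q$.
\end{proof}

\section{Approximation guarantees with a lifted fitness}\label{sec5}
To get past the bounds of Section~\ref{sec4}, we turn to lifted GSEMO. Let
\[\hat\rho=\max\left\{\frac1e,\ 1-\frac{1+\hat\eta}e\right\}.\]
The analysis in \cite{BF} uses monotonicity to bound $f(OPT\cup R)$, and again when an element moves between two labels that are both selected. Selecting at most one segment per chromosome removes the second difficulty. It also keeps each element out of $R$ with sufficient probability to handle the first.

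For feasible $Z$, let $M(Z)$ be the sum of $[\Phi(Z')-\Phi(Z)]^+$ over all feasible $Z'$ at Hamming distance at most $2$ from $Z$.

\begin{lemma}\label{local}
Every feasible $Z$ satisfies $E_\ell(Z)+M(Z)\geq(\hat\rho-1/\ell)f^*$.
\end{lemma}
\begin{proof}
We omit the argument $Z$ from $R_s$ and $E_s$. For a triple $z$, write $\alpha(z)=\Phi(Z+z)-\Phi(Z)$ and $\lambda(z)=\Phi(Z)-\Phi(Z-z)$. Fix $c$, and let $\pi$ be given by Lemma~\ref{exchange} for $Z_c$. For $u\in Z_c$, let $z_u$ be the unique triple $(u,c,\cdot)$ in $Z$. To each $z=(v,c,a)$ with $v\in OPT$ and $a\in[\ell]$, we assign a feasible move.
\begin{itemize}
\item If $v$ is unmatched, add $z$. The gain in $\Phi$ is $\alpha(z)$.
\item If $\pi(v)=u\neq v$, replace $z_u$ by $z$. For a fixed selection, deleting $z_u$ removes at most $u$ from $R_s$, and inserting $z$ adds at most $v$. By \eqref{swap}, the gain is at least $\alpha(z)-\lambda(z_u)$.
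\item If $\pi(v)=v$ and $z\neq z_v$, replace $z_v$ by $z$. No selection contains the segments of both triples, so the gain is exactly $\alpha(z)-\lambda(z_v)$.
\item If $\pi(v)=v$ and $z=z_v$, delete $z_v$. As $\alpha(z)=0$, the gain is again $\alpha(z)-\lambda(z_v)$.
\end{itemize}
Give these moves weight $1/\ell$. For each $u\in Z_c$ outside the image of $\pi$, give weight $1$ to the deletion of $z_u$, whose gain is $-\lambda(z_u)$. All these moves, over all $c$, are distinct. Their weighted sum gives
\begin{equation}\label{moves}
M(Z)\geq\frac1\ell\sum_{c,a}\sum_{v\in OPT}\alpha(v,c,a)-\sum_{z\in Z}\lambda(z).
\end{equation}

We bound the two sums for each $E_s$ in the definition of $\Phi$. Let $C_s=\E f(OPT\cup R_s)$. Exactly $s$ pairs $(c,a)$ are selected. By \eqref{add}, the changes of $E_s$ caused by the individual insertions therefore sum to
\[s\,\E\sum_{v\in OPT}f(v|R_s)\geq s(C_s-E_s).\]
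For a selected segment, let $T$ be the set of its elements that lie in no other selected segment. Deleting a triple of this segment changes $R_s$ only if its element is in $T$. By \eqref{del}, these losses sum to at most $f(R_s)-f(R_s\setminus T)$. The set $R_s\setminus T$ is the union of the other $s-1$ segments, so it is distributed as $R_{s-1}$ when the segment is chosen uniformly among those selected. The losses in $E_s$ thus sum to at most $s(E_s-E_{s-1})$. Substituting into \eqref{moves} and telescoping,
\[M(Z)\geq\sum_{s=1}^\ell\theta^{s-1}\left(\frac{C_s}\ell-\theta E_s+E_{s-1}\right)=\frac1\ell\sum_{s=1}^\ell\theta^{s-1}C_s-\theta^\ell E_\ell+E_0.\]
Since $E_0\geq0$ and $M(Z)\geq0$, we conclude that
\[E_\ell+M(Z)\geq\Gamma:=\frac{\theta^{-\ell}}\ell\sum_{s=1}^\ell\theta^{s-1}C_s.\]

We bound $\Gamma$ in two ways, using $\theta^\ell\leq e\leq\theta^{\ell+1}$. Given the selected chromosomes, each supplies a fixed element independently with probability at most $1/\ell$. Lemma~\ref{known}(i), applied to $R\mapsto f(OPT\cup R)$, gives $C_s\geq(1-1/\ell)^sf^*$. Hence
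\[\frac\Gamma{f^*}\geq\frac{\theta^{-\ell-1}}\ell\sum_{s=1}^\ell\left(1-\frac1{\ell^2}\right)^s\geq\frac{1-1/\ell}{e\theta}\geq\frac1e-\frac1\ell.\]
Next, $\E|R_s|\leq sd/\ell$, so \eqref{mono} gives $C_s\geq(1-\hat\eta s/\ell)f^*$. The identities $\sum_{s=1}^\ell\theta^{s-1}=\ell(\theta^\ell-1)$ and $\sum_{s=1}^\ell s\theta^{s-1}=\ell^2$ yield
\[\frac\Gamma{f^*}\geq1-(1+\hat\eta)\theta^{-\ell}\geq1-\frac{1+\hat\eta}e-\frac{1+\hat\eta}{e\ell}.\]
This second bound is needed only when $1+\hat\eta\leq e$, and then its last term is at most $1/\ell$.
\end{proof}

The sets $R_\ell$ need not be feasible. The next lemma shows that rounding recovers almost all of their expected value.

\begin{lemma}\label{round}
Every feasible $Z$ satisfies $F(y(Z))\geq(1-2/\sqrt\ell)E_\ell(Z)$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{smooth}
E_s\geq(1-|s-\ell|/\ell)E_\ell\qquad(0\leq s\leq\mu).
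\end{equation}
Condition on a selection of $\ell$ pairs. For $s>\ell$, extend it by $s-\ell$ random pairs from new chromosomes. Each element is added with probability at most $(s-\ell)/\ell$. For $s<\ell$, discard $\ell-s$ random pairs. Each element is lost with probability at most $(\ell-s)/\ell$. Lemma~\ref{known}(i), applied to $T\mapsto f(R_\ell\cup T)$ and $T\mapsto f(R_\ell\setminus T)$ respectively, gives \eqref{smooth}.

Now activate each of the $\mu\ell$ pairs independently with probability $1/\mu$. Let $Q$ be the union of the active segments and $N$ their number. Then $\E N=\ell$ and $\mathrm{Var}\,N\leq\ell$, so $\E|N-\ell|\leq\sqrt\ell$. Some chromosome has two active segments with probability at most $\binom\ell2/\mu\leq1/(2\ell)$. Given that none does and that $N=s$, the set $Q$ is distributed as $R_s$. By \eqref{smooth} and non-negativity,
\[\E f(Q)\geq\left(1-\frac1{2\ell}-\frac1{\sqrt\ell}\right)E_\ell\geq\left(1-\frac2{\sqrt\ell}\right)E_\ell.\]

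Finally, process the segments one by one. Replace the single coin of a segment by independent coins for its elements, each with probability $1/\mu$. Conditioned on the set $R$ supplied by all other segments, Lemma~\ref{known}(ii) for $T\mapsto f(R\cup T)$ shows that the expected value does not decrease. At the end, each $v$ is present independently with probability $y(Z)_v$. Hence $F(y(Z))\geq\E f(Q)$.
\end{proof}

\begin{theorem}\label{lifted}
Let $\delta\in(0,1)$ and $\ell=\lceil16/\delta^2\rceil$. For a non-negative submodular function under any matroid constraint, lifted GSEMO generates in expected run time $\ell^{\mathcal{O}(\ell)}dn^2$ a feasible $X$ with
\[f(X)\geq\left(\max\left\{\frac1e,\ 1-\frac{1+\hat\eta}e\right\}-\delta\right)f(OPT).\]
\end{theorem}
\begin{proof}
For feasible $Z$, the set $R_s$ is a union of $s$ feasible sets. Non-negative submodular functions are subadditive, so $E_s\leq sf^*$ and $0\leq\Phi(Z)\leq e\ell f^*$.

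Suppose that the recorded point has $E_\ell<(\hat\rho-2/\ell)f^*$. Then so does the member $Z$ with the largest $\Phi$, and Lemma~\ref{local} gives $M(Z)>f^*/\ell$. The population has at most $\mu d+1$ members. Its largest $\Phi$ value never decreases, and has drift at least
\[\frac{f^*}{\ell\,e\,(n')^2(\mu d+1)}.\]
By the Additive Drift Theorem, the recorded point satisfies $E_\ell\geq(\hat\rho-2/\ell)f^*$ after $\mathcal{O}(\ell^{13}dn^2)$ expected iterations.

From then on, Lemmas~\ref{round} and~\ref{known}(iii) show that every rounding has $\E f(X)\geq(\hat\rho-3/\sqrt\ell)f^*$. As $0\leq f(X)\leq f^*$, each rounding attains $(\hat\rho-4/\sqrt\ell)f^*\geq(\hat\rho-\delta)f^*$ with probability at least $1/\sqrt\ell$. This adds at most $\sqrt\ell$ expected iterations, and each iteration uses $\ell^{\mathcal{O}(\ell)}$ evaluations.
\end{proof}

The same fitness serves all values of $\hat\eta$. For monotone functions, the ratio is optimal among algorithms that use polynomially many evaluations \cite{NW}. The run time is $\mathcal{O}(dn^2)$ for fixed $\delta$, but its dependence on $1/\delta$ is exponential, so we do not propose this variant for practical use.

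\section{Conclusion}
We have determined the ratio that GSEMO guarantees in polynomial expected time as a function of the monotonicity approximation term. It is $\frac{1}{2(1+\eta)}$ over all partition matroids and $\rho_1(\eta)$ under a cardinality constraint. The dependence on the number of blocks in \eqref{old} can thus be removed by analysis alone. The dependence on $\eta$ and the barrier at $1/2$ belong to the standard formulation, and a lifted fitness overcomes both.

Two questions remain open. For fixed $k\geq2$ and $\eta>0$, our upper and lower bounds on the ratio differ by up to $1/k$. Also, for $\eta>0$ the matching lower bounds concern expected time, and they do not exclude that independent restarts achieve a better ratio.

\end{document}
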